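# Safe Online Reinforcement Learning in the Linear Quadratic Regulator: Feasibility Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for safety-constrained LQR with unknown dynamics start from a known controller that is safe with a margin, and they spend that margin on exploration. We remove this assumption from the theorem of Schiffer and Janson (2024). We start from an arbitrary controller, which may be adaptive, have no margin, and never explore. We convert it into a learner that is safe and has $\tilde O(\sqrt T)$ regret against the best of all safe controllers. The learner's failure probability exceeds the original controller's violation probability by less than any power of $1/T$. So the best safety probability attainable when cost is ignored is also attainable, up to this error, together with $\tilde O(\sqrt T)$ regret. The result holds in one dimension for every subgaussian noise law with eventually monotone tails. It holds in any dimension for Gaussian noise and an invertible input matrix. Some tail condition is needed: for a certain subgaussian law with bounded density, safety is feasible but forces linear regret.

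## 1 Introduction

### 1.1 Background and Motivation

A controller that must be safe from its first step needs some prior knowledge of the system. There is a clear minimum: the knowledge must allow some controller, however costly, to be safe for every system still considered possible. This is *feasibility*.

Safe reinforcement learning usually asks for more, namely a known policy that remains safe when perturbed. That assumption grants in advance that safe exploration is possible. We ask whether it is needed, or whether every problem that can be controlled safely can also be learned safely.

### 1.2 Setting and Motivation

We use the model of Schiffer and Janson (2024). An unknown linear system is run for $T$ steps under quadratic cost. The conditional mean of the next position must lie in a given set throughout the trajectory.

Their main theorem gives $\tilde O(\sqrt T)$ regret in one dimension. It assumes a known feedback law with a safety margin, a regular one-parameter class of baseline controllers, and noise with large support. They note that the prior information required for safety has not been quantified, and they argue informally that their first assumption is close to feasibility (their Section 2.4 and Appendix H.3). They also leave open regret against all safe controllers.

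The margin assumption excludes natural problems (Section 2.3). With bounded noise, some problems can be controlled with no risk at all and still violate it. With Gaussian noise and fixed boundaries, it requires prior knowledge that becomes more precise as $T$ grows.

### 1.3 Our Contribution

Our main contribution is a reduction from safe learning to feasibility. It loses only $T^{-\omega(1)}$ in safety probability, separately for each value of the unknown dynamics.

| | Prior requirement | Regret | Baseline | Noise |
|---|---|---|---|---|
| Schiffer–Janson (2024), Thm. 1 | safe law with margin | $\tilde O(\sqrt T)$ | regular class | subgaussian, large support |
| Schiffer–Janson (2024), Thm. 2 | safe law with margin | $\tilde O(T^{2/3})$ | regular class | subgaussian |
| Schiffer–Janson (2026) | safe law with margin | $\tilde O(\sqrt T)$ | truncated linear | subgaussian |
| **Theorem 1** | **feasibility** | $\tilde O(\sqrt T)$ | all safe controllers | subgaussian, monotone tails |
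| **Theorem 2** (any dimension) | **feasibility** | $\tilde O(\sqrt T)$ | all safe controllers | Gaussian |

Theorem 4 shows that the tail condition cannot be dropped. If the margin assumption is kept, no tail condition is needed (Proposition 5), so our results also imply the first three rows.

### 1.4 Related Work

Without constraints, $\tilde O(\sqrt T)$ regret was obtained by Abbasi-Yadkori and Szepesvári (2011), and this rate is optimal (Simchowitz and Foster, 2020). Dean et al. (2019) and Li et al. (2021) study robust constraints with bounded noise. The latter obtain $\tilde O(T^{2/3})$ regret against linear controllers, starting from a strictly safe one.

The closest works are the two papers of Schiffer and Janson in the table. Hutchinson, Jiang and Alizadeh (2026) obtain $\tilde O(\sqrt T)$ regret against linear controllers in any dimension. They assume Gaussian noise and a known stable, strictly feasible policy. Their constraints bound the violation probability at each single time, and they allow input constraints and general input matrices. Their result and our Theorem 2 are therefore not comparable.

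Saligrama (2026) shows that in other models a uniformly safe controller can suffer linear regret, because it cannot gather evidence before it must take a risky action. His positive result assumes a repeatable, informative, safe experiment. Theorem 4 is an obstruction of a similar kind, while Theorems 1 and 2 construct the experiment.

We borrow several ideas. Schiffer and Janson (2024) observed that departures from linear feedback identify the dynamics. Our switching distribution is that of randomized ski rental (Karlin et al., 1994). Our control phase uses the optimism and lazy updates of Abbasi-Yadkori and Szepesvári (2011). It moves an optimistic action toward a safe one, as in Hutchinson, Jiang and Alizadeh (2026) and the safe bandit work they build on. The main new ingredient is the identification phase.

## 2 Preliminaries

### 2.1 Problem Dynamics

Positions and controls lie in $\mathbb R^d$. Starting from $x_0=0$,
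$$x_{t+1}=m_t+w_t,\qquad m_t=A^*x_t+B^*u_t .$$
The $w_t$ are i.i.d. with a known law $\mathcal D$ that does not depend on $T$. The matrix $\theta^*=(A^*,B^*)$ is unknown. When $d=1$ we write $\theta^*=(a^*,b^*)$.

A controller chooses $u_t$ as a measurable function of the history and an independent random seed. For known positive definite $Q,R$, its cost is
$$\mathrm{Cost}=x_T^\top Qx_T+\sum_{t<T}\left(x_t^\top Qx_t+u_t^\top Ru_t\right).$$

### 2.2 Constraints

Step $t$ is *safe* if $m_t$ lies in a known set $D$. Define the *risk* of a controller and the *minimax risk* of an uncertainty set $\Theta$ by
$$\delta_n(C,\theta)=\mathbb P_\theta(\text{one of the first $n$ steps of $C$ is unsafe}),\qquad \delta_n^*(\Theta)=\inf_C\sup_{\theta\in\Theta}\delta_n(C,\theta).$$

### 2.3 Initial Uncertainty Assumptions

The learner knows a set $\Theta\ni\theta^*$. This set may depend on $T$, but it lies in a fixed compact set $\Theta_0$. We consider two settings. The first contains that of Schiffer and Janson (2024).

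**Assumption 1 (Scalar setting).** Here $d=1$ and $\Theta_0=[-\bar a,\bar a]\times[\underline b,\bar b]$ with $\underline b>0$. The noise is subgaussian with mean $0$ and variance $1$. The safe set is $D=[D_L,D_U]$, where
$$-\log^2T\le D_L<0<D_U\le\log^2T,\qquad D_U-D_L\ge1/\log T.$$

**Assumption 2 (Gaussian setting).** Here $d$ is arbitrary, $B$ is invertible for all $(A,B)\in\Theta_0$, and $\mathcal D=N(0,I)$. The set $D$ is fixed, compact and convex, with $0$ in its interior.

The hypothesis we remove is Assumption 2 of Schiffer and Janson (2024), which we call the *margin assumption*. It provides a known map $C^{\rm init}$ such that
$$D_L+\frac{b^*}{\log T}\le a^*x+b^*C^{\rm init}(x)\le D_U-\frac{b^*}{\log T}\tag{1}$$
for all $x\in[D_L+F_{\mathcal D}^{-1}(T^{-4}),\,D_U+F_{\mathcal D}^{-1}(1-T^{-4})]$, where $F_{\mathcal D}^{-1}$ is the quantile function. In the following examples, for large $T$, no single map satisfies (1) throughout $\Theta$.

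**Example 1.** Let $\Theta=[1,3]\times\{1\}$, let the noise be uniform on $[-\bar w,\bar w]$ with $\bar w=\sqrt3$, and let $D=[-2\bar w,2\bar w]$. Near $x=3\bar w$, the means under $a=1$ and $a=3$ differ by more than the width of $D$. So (1) fails.

Nevertheless $\delta_T^*(\Theta)=0$. Play $u_t=-\hat a_tx_t$, where $\hat a_t=(x_t-u_{t-1})/x_{t-1}$ if $t\ge1$ and $|x_{t-1}|>\bar w$, and $\hat a_t=2$ otherwise. The error $\epsilon_t=|\hat a_t-a^*|$ satisfies $\epsilon_t\le1$ and $\epsilon_t|x_{t-1}|\le\bar w$. Hence $|m_t|\le\epsilon_t(\epsilon_{t-1}|x_{t-1}|+\bar w)\le2\bar w$.

**Example 2.** Let the noise be unbounded and $D$ fixed, and let $\Theta$ contain fixed points $(a,b)\ne(a',b)$. The position $x_1$ has the same law under both. When $|x_1|>(D_U-D_L)/|a-a'|$, no control is safe for both. Thus $\delta_T^*(\Theta)$ is bounded below by a positive constant, and no theorem that promises vanishing risk can apply.

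### 2.4 Problem Statement

Let $\mathrm{OPT}(\theta^*)$ be the least expected cost among all controllers that know $\theta^*$ and are safe with probability one. Set
$$\mathrm{Regret}=\mathrm{Cost}-\mathrm{OPT}(\theta^*).$$
This is at least the regret against any baseline class of safe controllers.

**Problem 1.** Find a controller that, for every $\theta^*\in\Theta$, is safe and has low regret with probability close to $1-\delta_T^*(\Theta)$.

### 2.5 Notation

Put $\ell=\lceil\log T\rceil$ and $L=\ell^{24}$. Norms are Euclidean or Frobenius. Hidden constants depend only on $\Theta_0,\mathcal D,Q,R$, and also on $D$ in the Gaussian setting. A quantity is *negligible*, written $\mathrm{negl}(T)$, if it is $O(T^{-k})$ for every $k$. All statements are for sufficiently large $T$.

The event $E_1=\{|w_t|\le\ell^2\text{ for all }t<T\}$ fails with negligible probability. On $E_1$, as long as the steps are safe, $|x_t|\le2\ell^2$ and $|u_t|=O(\ell^2)$.

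We also use the subgaussian martingale bound. If scalars $\alpha_t$ are determined before $w_t$ and $\sum_t\alpha_t^2\le V$ for a deterministic $V$, then
$$\Big|\sum_t\alpha_tw_t\Big|\le\ell\sqrt V\quad\text{except with negligible probability.}\tag{2}$$

## 3 Theoretical Results

### 3.1 Noise Distributions

**Assumption 3 (Monotone tails).** For some $\bar w$, the law $\mathcal D$ has a nonincreasing density on $(\bar w,\infty)$ and a nondecreasing density on $(-\infty,-\bar w)$.

These densities may be zero, and nothing is required on $[-\bar w,\bar w]$. The assumption covers all bounded laws, including discrete ones. It also covers unimodal laws and finite Gaussian mixtures.

### 3.2 Theorems

**Theorem 1.** *Under Assumptions 1 and 3, there is $N=\exp(O((\log\log T)^2))$ with the following property. For every controller $C^{\rm ref}$ and every $\theta^*\in\Theta_0$, Algorithm 1 with input $C^{\rm ref}$ satisfies*
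$$\mathbb P_{\theta^*}\Big(\text{all $T$ steps are safe and }\mathrm{Regret}\le\ell^8\sqrt T\Big)\ge1-\delta_N(C^{\rm ref},\theta^*)-\mathrm{negl}(T).\tag{3}$$
*The negligible term is uniform in $C^{\rm ref}$ and $\theta^*$.*

**Theorem 2.** *Under Assumption 2, the same conclusion holds with $N=\exp(O(\log^{3/4}T))$.*

The *reference controller* $C^{\rm ref}$ is used only as a black box that maps histories to controls. Its risk need not be known, and only its first $N=T^{o(1)}$ steps matter. Taking a nearly minimax reference solves Problem 1.

**Corollary 3.** *Assume the hypotheses of Theorem 1 or Theorem 2.*

*(a) For every $\Theta\subseteq\Theta_0$,*
$$1-\delta_T^*(\Theta)-\mathrm{negl}(T)\le\sup_C\inf_{\theta\in\Theta}\mathbb P_\theta\big(C\text{ is safe and }\mathrm{Regret}\le\ell^8\sqrt T\big)\le1-\delta_T^*(\Theta).$$

*(b) Let $D$ be fixed. For each $\delta>0$ there is $\varsigma>0$ such that $\operatorname{diam}\Theta\le\varsigma$ implies $\delta_T^*(\Theta)\le\delta$ for all $T$.*

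By (a), safety and $\tilde O(\sqrt T)$ regret can be had together with probability $1-o(1/T)$ if and only if safety alone can. By (b), prior knowledge of a fixed precision supports any fixed confidence level at every horizon, even with unbounded noise.

Part (a) is false without Assumption 3, even for the noise laws and boundaries allowed by Schiffer and Janson (2024).

**Theorem 4.** *Let $Q=R=1$ and $\Theta=\{1/2\}\times[1,2]$. There are a noise law with bounded density, horizons $T_j\to\infty$, and safe intervals, all satisfying Assumption 1, such that the following hold along $T=T_j$.*

*(a) $\delta_T^*(\Theta)\le T^{-3}$.*

*(b) Any controllers with worst-case risk $o(1/T)$ have $\mathrm{Regret}\ge T/20$ with probability at least $1/4$, for every $\theta^*\in\Theta$ and all large $j$.*

**Proposition 5.** *Under Assumption 1 and the margin assumption, with no tail condition, there is a controller that is safe and has $\mathrm{Regret}\le\ell^8\sqrt T$ with probability $1-O(T^{-3})$.*

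> **Algorithm 1 (Outline).**
> 1. *Identification.* Use $C^{\rm ref}$ to find an estimate $\hat\theta$ within $\ell^{-4}$ of $\theta^*$, in at most $N$ steps. This is Algorithm 2 in the Gaussian setting and Algorithm 3 in the scalar setting.
> 2. *Control.* Run Algorithm 4 (Appendix A) from $\hat\theta$ until time $T$.
>
> If an instruction is ever undefined, play $u=0$ from then on.

## 4 Proof Sketches of Main Results

Appendix A shows that the control phase succeeds once $\hat\theta$ is accurate. What remains is to identify $\theta^*$ without adding risk. We begin with the simpler Gaussian case.

### 4.1 Proof Sketch of Theorem 2

The full proof is in Appendix B.

**Paying for exploration.** Suppose that leaving the reference at step $j$ in order to explore is $\Lambda$ times as risky as the reference's own step $j$. Leaving also avoids all of the reference's later risk. A random switching time balances these two effects.

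For an integer $\Lambda\ge1$, let $J\sim\mathrm{Sw}(\Lambda)$ mean that $J\in\{1,\dots,2\Lambda\ell^2\}$ and
$$\mathbb P(J\le j)=\eta\big((1+1/\Lambda)^j-1\big),\qquad \eta=\big((1+1/\Lambda)^{2\Lambda\ell^2}-1\big)^{-1}\le e^{-\ell^2}.$$
Direct calculation gives, for every $j$ in this range,
$$\mathbb P(J\ge j)+\Lambda\,\mathbb P(J=j)=1+\eta,\qquad\text{and}\qquad\mathbb P(J\le\Lambda)\le2\eta.\tag{4}$$
Each possible failure of the reference is therefore counted with total weight at most $1+\eta$.

**Freezing the reference.** Choose a constant $r_0>0$ such that every step with $|x|,|u|\le r_0$ is safe for all of $\Theta_0$.

> **Algorithm 2 (Gaussian identification).**
> 1. Draw $J\sim\mathrm{Sw}(\Lambda)$ with $\Lambda=L\lceil\exp(\ell^{3/4})\rceil$. Follow $C^{\rm ref}$ at steps $0,\dots,J-1$.
> 2. Let $\varphi(x)$ be the control that $C^{\rm ref}$ would choose at step $J$ if $x_J=x$.
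> 3. For the next $L$ steps, draw $u_t$ uniformly from the ball of radius $r_0$ if $|x_t|\le r_0$. Otherwise play $\varphi(x_t)$.
> 4. Return the least-squares estimate from those steps of line 3 that have $|x_t|\le r_0$.

A bounded shift changes Gaussian probabilities by a factor $T^{o(1)}$, up to a negligible error. So reusing $\varphi$ is at most $\Lambda$ times as risky as using it once.

### 4.2 Proof Sketch of Theorem 1

The full proof is in Appendix C. Freezing fails for general noise, because a small shift can reach positions that the reference never has to handle. We use three further ideas.

**Informative steps.** Whatever the reference does, a short run gives a gain $K$ and an accurate estimate $\hat\rho$ of $\rho=a^*-b^*K$. With $v_t=u_t+Kx_t$ we have
$$m_t=\rho x_t+b^*v_t.$$
A step after this run is *informative* if $|v_t|\ge\gamma:=\ell^{-5}$. Any $L$ informative steps determine $\theta^*$ accurately enough.

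**Anchors.** If the reference takes no informative steps, it is nearly linear. Its steps at a high and a low position then certify that an interval of means is safe. We call these steps *anchors*. Since the sign and scale of $b^*$ are known, informative controls can steer the mean into this interval from a strictly wider range of positions. A run of such controls is a *probe*.

**Rewinding.** Noise may throw a probe out of that wider range, to a position $x$. We then return the reference to an anchor and tell it that $x$ came next. By monotonicity of the tails, $x$ is at least as likely after that anchor as after a probe step. The resulting risk is thus a bounded multiple of risk that the reference already carried, and (4) pays for it.

We now fix the parameters. Choose a constant $\nu>0$ with $\mathbb P(w\ge\nu)\ge\nu$ and $\mathbb P(w\le-\nu)\ge\nu$. Put $\kappa=\underline b/(10\bar b)$ and $\bar J=2L\ell^2$. Let $\bar k=O(\log\ell)$ be the least integer with $(1+\kappa/10)^{\bar k}\nu>4\ell^2$. Define
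$$n=(\ell^2+1)(\bar J+1)^{\bar k},$$
$$\mathcal G=\big\{(s,c,h):\ s\in\{1,\dots,n\},\ \ c,h\in\tfrac{\kappa\nu}{20}\mathbb Z,\ \ |c|\le2\ell^2,\ \ \nu/4\le h\le2\ell^2\big\},$$
$$M=4L|\mathcal G|,\qquad N=\ell^{30}+M(n+L)=\exp(O(\log^2\ell)).$$

The seed of the reference is drawn once and kept. Given the seed, the reference is deterministic, so its history is just a list of positions.

> **Algorithm 3 (Scalar identification).**
> 1. Follow $C^{\rm ref}$ for $\ell^{30}$ steps. With sums over these steps, set
> $$K=-\frac{\sum\operatorname{sgn}(x_t)u_t}{\sum|x_t|},\qquad\hat\rho=\frac{\sum\operatorname{sgn}(x_t)x_{t+1}}{\sum|x_t|}.$$
> 2. If $|\hat\rho|\le\ell^{-4}$, play $u_t=-Kx_t\pm1/(4\bar b\ell)$ for $L$ steps. Use $+$ if $D_U\ge|D_L|$ and $-$ otherwise.
> 3. If $|\hat\rho|>\ell^{-4}$, initialize a *virtual history* $H$ to the real history. Run the rounds below, at most $M$ of them. Stop at the end of the first round by which $L$ informative steps have been taken in total.
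> 4. Let $\hat b$ be the average of $(x_{t+1}-\hat\rho x_t)/v_t$ over the first $L$ informative steps. Return $\hat\theta=(\hat\rho+\hat bK,\hat b)$.
>
> **One round.**
>
> (a) Independently draw $(s,c,h)$ uniformly from $\mathcal G$ and $J\sim\mathrm{Sw}(L)$. Put
> $$I_1=\{x:|x-c|\le(1+\kappa)h\},\qquad I_2=\{x:|x-c|\le(1+5\kappa)h\}.$$
>
> (b) Follow $C^{\rm ref}$ from the history $H$. Call the current position $y_0$ and the later ones $y_1,y_2,\dots$. Step $i$ of the round is the one taken at $y_i$, and $H_i=(H,y_1,\dots,y_i)$. Set $e_0=s$ and
> $$\tau_j^\pm=\min\{i\in[e_{j-1},n]:\pm\operatorname{sgn}(\hat\rho)(y_i-c)\ge h\},\qquad e_j=1+\max(\tau_j^+,\tau_j^-),$$
> where $\min\emptyset=\infty$. Let $\sigma$ be the first $i\ge s$ such that $y_i\notin I_1$, or $i=n$, or $i>s$ and step $i-1$ was informative.
>
> (c) If $\sigma\le e_J$, keep following the reference up to index $n$. Set $H\leftarrow H_n$ and end the round.
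>
> (d) If $e_J<\sigma$, leave the reference at index $e_J$ and *probe* for up to $L$ steps, after which the round ends. At $x\in I_2$, compute $v=-\hat\rho(x-c)/\bar b$, replace it by $\gamma$ if $|v|<\gamma$, and play $-Kx+v$. On reaching a position $x$ to the right of $I_2$, set $H\leftarrow(H_{\tau_J^+},x)$ and end the round. On reaching one to the left, do the same with $\tau_J^-$.

Only the memory of the reference is rewound. The physical system is never reset, and at the start of each round $H$ ends in the true current position.

### 4.3 Proof Sketch of Theorem 4

The full proof is in Appendix E. With probability $1/T$ per step, the noise is large and lies very near a fine lattice. If the preceding control was tiny, the offset from the lattice reveals $b^*$ just when it is needed. A larger control wraps around the lattice and leaves $b^*$ ambiguous. A controller with risk $o(1/T)$ must therefore use tiny controls until the rare event occurs, and with constant probability it never occurs.

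## 5 Discussion

Under the hypotheses of Theorems 1 and 2, learning at rate $\sqrt T$ needs no more prior information than safety does. The margin assumption is stronger than feasibility, but it can be dispensed with, unless the tails are irregular as in Theorem 4.

These results are statistical. We have not optimized the logarithmic factors, and the horizon at which the bounds take effect is very large. We do not give efficient methods for the dynamic program in Algorithm 4 or for finding a nearly minimax reference. We also do not know whether feasibility suffices under control constraints or with a singular input matrix.

## Appendix A: The Control Phase

In both settings, $D$ lies in the ball of radius $\ell^2$ about $0$. It also contains a ball of radius $1/(2\ell)$ about a known point $m^\circ$.

### A.1 Value Functions

For $\theta=(A,B)\in\Theta_0$, set $V_0^\theta(x)=x^\top Qx$ and $\bar V_k^\theta(m)=\mathbb EV_k^\theta(m+w)$, and define
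$$V_{k+1}^\theta(x)=x^\top Qx+\min_{m\in D}\Big\{\|B^{-1}(m-Ax)\|_R^2+\bar V_k^\theta(m)\Big\},\tag{5}$$
where $\|u\|_R^2=u^\top Ru$. Choosing a safe control is the same as choosing $m\in D$. Backward induction therefore gives $\mathrm{OPT}(\theta)=V_T^\theta(0)$.

**Lemma 1.** *Uniformly in $k$ and $\theta\in\Theta_0$,*
$$|V_k^\theta(x)-V_k^\theta(y)|\le O(\ell^2+|x|+|y|)\,|x-y|.\tag{6}$$
*There is a continuous function $\lambda(\theta)\ge0$ with $V_k^\theta(x)=k\lambda(\theta)+O(\ell^4)$ for $|x|\le2\ell^2$.*

*Proof.* In (5), neither $D$ nor $\bar V_k^\theta(m)$ depends on $x$. The other terms satisfy (6) for each $m\in D$, so the minimum does too.

Put $\alpha_k=V_k^\theta(0)$. By (6), $|\bar V_k^\theta-\bar V_0^\theta-\alpha_k|\le\beta$ on $D$ for some $\beta=O(\ell^4)$. The recursion is monotone and commutes with adding constants. Hence $|\alpha_{i+k}-\alpha_i-\alpha_k|\le\beta$.

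Apply Fekete's lemma to the subadditive sequence $\alpha_k+\beta$ and the superadditive sequence $\alpha_k-\beta$. It gives a limit $\lambda(\theta)=\lim\alpha_k/k$ with $|\alpha_k-k\lambda(\theta)|\le\beta$. This is a uniform limit of continuous functions of $\theta$. Finally, (6) extends the estimate to $|x|\le2\ell^2$. ∎

### A.2 Safety and Regret

The phase starts at a time $t_0$ with an estimate $\hat\theta$. Let $z_t=(x_t,u_t)$ and
$$\Sigma_t=I+\sum_{t_0\le i<t}z_iz_i^\top,\qquad\bar\theta_t=\Big(\sum_{t_0\le i<t}x_{i+1}z_i^\top\Big)\Sigma_t^{-1}.$$

> **Algorithm 4 (Control).** Begin an epoch at $t_0$, and again whenever $\det\Sigma_t$ exceeds twice its value at the start of the current epoch. At the start $t$ of an epoch, set
> $$\mathcal C=\{\theta\in\Theta_0:\|\theta-\hat\theta\|\le\ell^{-4},\ \|(\theta-\bar\theta_t)\Sigma_t^{1/2}\|\le\ell^2\}.$$
> Let $\tilde\theta=(\tilde A,\tilde B)$ minimize $\lambda$ on $\mathcal C$, and let $W(z)=\max_{\theta\in\mathcal C}|(\theta-\tilde\theta)z|$. At each step $t$ of the epoch:
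> 1. Let $\tilde m_t$ attain the minimum that defines $V_{T-t}^{\tilde\theta}(x_t)$. Put $\tilde u_t=\tilde B^{-1}(\tilde m_t-\tilde Ax_t)$.
> 2. Put $\omega_t=W(x_t,\tilde u_t)$ and play $u_t=\tilde u_t+4\ell\omega_t\tilde B^{-1}(m^\circ-\tilde m_t)$.
>
> Ties are broken lexicographically.

**Proposition 6.** *Let $t_0\le T^{1/3}$ be a stopping time. Outside an event of negligible probability, the following holds. If the first $t_0$ steps are safe and $\|\hat\theta-\theta^*\|\le\ell^{-4}$, then all steps are safe and $\mathrm{Regret}\le\ell^8\sqrt T$.*

*Proof.* We use two results of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 2 and Lemma 11). First, if the noise coordinates are $\alpha$-subgaussian, then for each row $i$, with probability at least $1-\delta$ and for all $t$,
$$|(\bar\theta_t-\theta^*)_i\Sigma_t^{1/2}|\le\alpha\sqrt{\log\det\Sigma_t+2\log(1/\delta)}+|\theta_i^*|.\tag{7}$$
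Second, for any sequence $z_t$,
$$\sum_{t_0\le t<T}\min(1,z_t^\top\Sigma_t^{-1}z_t)\le2\log\det\Sigma_T.\tag{8}$$
Work on $E_1$ and on the event that (7) holds for all rows with $\delta=e^{-\ell^2}$.

*Safety.* Suppose the steps before $t$ are safe. Then $\log\det\Sigma_t=O(\ell)$, so (7) gives $\theta^*\in\mathcal C$. The seminorm $W$ is $2\ell^{-4}$-Lipschitz. Therefore $\omega_t=O(\ell^{-2})$, and $\chi:=4\ell\omega_t\le1$. Since $|u_t-\tilde u_t|=O(\ell^3\omega_t)$, we also have
$$\omega_t/2\le W(z_t)\le3\omega_t/2.\tag{9}$$
The predicted mean is $\tilde\theta z_t=(1-\chi)\tilde m_t+\chi m^\circ$. By convexity, $D$ contains the ball of radius $\chi/(2\ell)=2\omega_t$ about it. By (9), the true mean $m_t$ is in this ball. So step $t$ is safe, and $|m_t-\tilde m_t|=O(\ell^3\omega_t)$.

*Widths.* There are $O(\ell)$ epochs. In an epoch starting at $t'$, the eigenvalues of $\Sigma_{t'}^{-1}\Sigma_t$ are at least $1$ and have product at most $2$. Thus $\Sigma_t\preceq2\Sigma_{t'}$, and
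$$W(z_t)\le2\sqrt2\,\ell^2(z_t^\top\Sigma_t^{-1}z_t)^{1/2}.$$
Combining this with $\omega_t\le1$, (8), (9) and Cauchy–Schwarz gives $\sum_t\omega_t=O(\ell^{5/2}\sqrt T)$.

*Regret.* By (6), each $\bar V_k^{\tilde\theta}$ is $O(\ell^2)$-Lipschitz on $D$. Equation (5) then gives
$$x_t^\top Qx_t+u_t^\top Ru_t\le V_{T-t}^{\tilde\theta}(x_t)-V_{T-t-1}^{\tilde\theta}(x_{t+1})+\xi_t+O(\ell^5\omega_t),$$
where $\xi_t=V_{T-t-1}^{\tilde\theta}(x_{t+1})-\bar V_{T-t-1}^{\tilde\theta}(m_t)$.

Without conditioning on the events above, the variables $\xi_t1\{m_t\in D\}$ are martingale differences, and (6) bounds them by $O(\ell^4+|w_t|^2)$. Truncating at $|w_t|\le\ell^2$ changes their conditional means negligibly. Azuma's inequality therefore bounds their sum by $O(\ell^5\sqrt T)$, except with negligible probability.

Over an epoch of length $k$, the value terms telescope. By Lemma 1 and optimism, they total
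$$k\lambda(\tilde\theta)+O(\ell^4)\le k\lambda(\theta^*)+O(\ell^4).$$
The first $t_0$ steps and the terminal cost contribute $O(\ell^4T^{1/3})$. Also $T\lambda(\theta^*)\le\mathrm{OPT}(\theta^*)+O(\ell^4)$. The regret is thus $O(\ell^{15/2}\sqrt T)$. ∎

## Appendix B: Proof of Theorem 2

Let $N=2\Lambda\ell^2+L$. Let $\pi_j$ be the probability that step $j$ is the first unsafe step of the reference when it runs alone.

**Safety.** Condition on $J=j$, on the seed, and on a history $x_0,\dots,x_{j-1}$ for which steps $0,\dots,j-1$ are safe. Put
$$U=\{x:A^*x+B^*\varphi(x)\notin D\},\qquad\pi=\mathbb P(m_{j-1}+w\in U).$$
The integral of $\pi$ over these histories is $\pi_j$.

For $m\in D$ and $|x-m|\le\ell^{2/3}$, the ratio of the densities of $N(m,I)$ and $N(m_{j-1},I)$ at $x$ is at most $\exp(O(\ell^{2/3}))$. Hence
$$\mathbb P(m+w\in U)\le e^{\ell^{3/4}}\pi+\mathbb P(|w|>\ell^{2/3}).$$
The last term is $\exp(-\Omega(\ell^{4/3}))$, which is negligible.

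If the first unsafe step $t$ occurs in line 3, then $m_{t-1}\in D$ and $x_t\in U$. A union bound over the $L$ steps, followed by (4), bounds the risk of Algorithm 2 by
$$\sum_{j<N}\pi_j\big(\mathbb P(J>j)+\Lambda\mathbb P(J=j)\big)+\mathrm{negl}(T)\le\delta_N(C^{\rm ref},\theta^*)+\mathrm{negl}(T).$$

**Accuracy.** For the steps of line 3, put $\zeta_t=(x_t,u_t)1\{|x_t|\le r_0\}$. Given the past up to $u_{t-1}$, if $m_{t-1}\in D$, then $(x_t,u_t)$ has a density bounded below on the product of the two balls of radius $r_0$. So the conditional mean of $\zeta_t\zeta_t^\top$ is at least $c_0I$ for a constant $c_0>0$.

Apply Azuma's inequality and (2) entrywise. Except with negligible probability, a safe run satisfies
$$\sum\zeta_t\zeta_t^\top\succeq\tfrac12c_0LI,\qquad\Big\|\sum w_t\zeta_t^\top\Big\|=O(\ell\sqrt L).$$
The least-squares error is then $O(\ell/\sqrt L)\le\ell^{-4}$. Proposition 6 gives (3). ∎

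## Appendix C: Proofs of Theorem 1 and Proposition 5

All bounds below are uniform in the reference. We may therefore fix its seed and average at the end.

### C.1 Estimation

Let $E_2=\{|\hat\rho-\rho|\le\ell^{-13},\ |\rho|\le2\}$. This event is determined at the end of line 1 of Algorithm 3.

**Lemma 2.** *Outside an event of negligible probability, the following hold.*

*(a) If the steps of line 1 are safe, then $E_2$ occurs.*

*(b) If $L$ informative steps are taken, and all steps up to then are safe, then $\|\hat\theta-\theta^*\|\le\ell^{-4}$.*

*Proof.* Given the past, $|x_{t+1}|\ge\nu$ with probability at least $\nu$. By Azuma's inequality, $\sum|x_t|\ge\nu^2\ell^{30}/2$ except with negligible probability. By (2),
$$\hat\rho-\rho=\frac{\sum\operatorname{sgn}(x_t)w_t}{\sum|x_t|}=O(\ell^{-14}).$$
Also $|\hat\rho|\le1+|x_{\ell^{30}}|/\sum|x_t|$, which is $1+o(1)$ on a safe run in $E_1$. This proves (a), and it gives $K=(a^*-\rho)/b^*=O(1)$.

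The error $\hat b-b^*$ is the average of $(\rho-\hat\rho)x_t/v_t+w_t/v_t$. The first term is at most $2\ell^{-6}$ in absolute value. Whether step $t$ is included is decided before $w_t$, so (2) bounds the average of the second by $\ell/(\gamma\sqrt L)=\ell^{-6}$. Part (b) follows. ∎

On $E_1\cap E_2$, if line 1 is safe then so is line 2. By symmetry take $D_U\ge|D_L|$, so that $D_U\ge1/(2\ell)$. Inductively $|\rho x_t|\le4\ell^{-2}$, while $b^*v_t\in[\underline b/(4\bar b\ell),1/(4\ell)]$. Thus $m_t\in[0,1/(2\ell)]\subseteq D$. All these steps are informative.

In Sections C.2–C.4, we condition on a safe run of line 1 for which $E_2$ holds and $|\hat\rho|>\ell^{-4}$. Then $\hat\rho/\rho=1+o(1)$, and $\gamma=o(|\rho|h)$ uniformly over $\mathcal G$.

To analyze a round, generate the whole reference continuation $y_0,\dots,y_n$, independently of $(s,c,h,J)$. The real system follows it until a probe starts, and the probe uses fresh noise. This construction gives the real system its correct law.

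### C.2 Probes

Put
$$\mu_\pm=\rho c\pm(|\rho|h-\bar b\gamma).$$
An *upper anchor* is a non-informative step at a position $y\in I_1$ with $\operatorname{sgn}(\hat\rho)(y-c)\ge h$. A *lower anchor* is defined with the opposite sign. If $e_j<\sigma$, then steps $\tau_j^+$ and $\tau_j^-$ are an upper and a lower anchor.

**Lemma 3.** *An upper anchor has mean in $[\mu_+,\mu_++3\kappa h]$. A lower anchor has mean in $[\mu_--3\kappa h,\mu_-]$. Every probe step has mean in $[\mu_-,\mu_+]$. In particular, a probe is safe if its two anchors were safe.*

*Proof.* The mean of an upper anchor is within $\bar b\gamma$ of a point of $\rho c+[\,|\rho|h,(1+\kappa)|\rho|h\,]$. Since $|\rho|\le2$ and $2\bar b\gamma\le\kappa h$, the first claim follows. The second is symmetric.

A probe step at $x\in I_2$ has mean $m$ with
$$m-\rho c=(1-b^*/\bar b)\,\rho(x-c)+o(|\rho|h).$$
Since $0\le1-b^*/\bar b\le1-10\kappa$,
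$$|m-\rho c|\le\big((1-10\kappa)(1+5\kappa)+o(1)\big)|\rho|h\le|\rho|h-\bar b\gamma.$$
The last claim holds because $D$ is an interval. ∎

Let $\varepsilon=\kappa\nu/4$, so that $\varepsilon\le\kappa h$. There is a constant $w_+$ such that $\mathbb P(w\ge w_+)>0$ and $\mathcal D$ has a nonincreasing density on $(w_++\varepsilon,\infty)$. Indeed, if the support is unbounded above, take $w_+=\bar w$ from Assumption 3. Otherwise take the supremum of the support minus $\varepsilon$. Choose $w_-$ symmetrically, and put
$$p_*=\min\{\mathbb P(w\ge w_+),\mathbb P(w\le w_-)\}>0.$$

Call a round, and its probe, *valid* if
$$\mu_++w_+\le c+(1+\kappa)h\qquad\text{and}\qquad\mu_-+w_-\ge c-(1+\kappa)h.\tag{10}$$
The algorithm does not need to test this condition.

**Lemma 4.** *(a) Given the past, a round starts an invalid probe with negligible probability.*

*(b) In a valid round, let $m$ be the mean of a probe step and $m'$ that of an upper anchor. For every measurable $g\ge0$ that vanishes except to the right of $I_2$,*
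$$\mathbb Eg(m+w)\le\mathbb Eg(m'+w).$$
*The same holds on the left for lower anchors.*

*Proof.* (a) Suppose the first inequality in (10) fails. The other case is symmetric. On $\{e_L<\sigma\}$, the steps $\tau_1^+<\dots<\tau_L^+$ are upper anchors, and each is followed by a position in $I_1$. By Lemma 3, the noise at each of them is less than $w_+$. These indices are stopping times, so $\mathbb P(e_L<\sigma)\le(1-p_*)^L$. By (4), a probe starts with probability at most $2\eta+(1-p_*)^L$.

(b) For $x>c+(1+5\kappa)h$, Lemma 3 and (10) give
$$x-m\ge x-m'>w_++\kappa h\ge w_++\varepsilon.$$
So the noise density at $x-m$ is at most that at $x-m'$. Integrate against $g$. ∎

### C.3 Risk of a Round

For a history $H$, let $\Phi(H)$ be the probability that the reference, continued from $H$ under $\theta^*$, has an unsafe step among its first $N$ steps. Steps already in $H$ count.

This defines $\Phi$ for every list of positions starting at $0$. Along a reference continuation, $\Phi(H_i)$ is a martingale. All histories we use contain at most $N$ steps, so $\Phi=1$ on any of them that contains an unsafe step.

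Define $Z$ at the start and end of each round according to which of the following has happened first.

- If an unsafe step has been played, then $Z=1$ from then on.
- If an invalid probe has started, or line 3 has ended with $L$ informative steps, then $Z=0$ from then on.

If neither has happened, $Z=\Phi(H)$.

**Lemma 5.** *If $Z$ and $Z'$ are the values before and after a round, then $\mathbb E[Z'\mid\text{past}]\le(1+\eta)Z$.*

*Proof.* Assume neither event has happened yet, so that $Z=\Phi(H)$. Condition also on $(s,c,h)$.

Let $\sigma'$ be the minimum of $\sigma$ and the first $i\ge1$ for which step $i-1$ of the continuation is unsafe. This is a stopping time. Let $\mathcal A_j$ be the event that $j$ is the least positive index with $\sigma'\le e_j$, and put
$$\phi_j=\mathbb E[\Phi(H_n);\mathcal A_j].$$
The events $\mathcal A_j$ are disjoint, so $\sum_j\phi_j\le\mathbb E\Phi(H_n)=\Phi(H)$.

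*Case $\sigma'\le e_J$.* Either the continuation contains an unsafe step, and $\Phi(H_n)=1$, or no probe starts. In both situations $Z'\le\Phi(H_n)$. Since $J$ is independent of the continuation,
$$\mathbb E[Z';\sigma'\le e_J]\le\sum_j\mathbb P(J\ge j)\,\phi_j.\tag{11}$$

*Case $e_J<\sigma'$.* A probe starts, and all earlier steps were safe. If the round is invalid, $Z'=0$. If it is valid, the probe is safe by Lemma 3. A probe that never leaves $I_2$ takes $L$ informative steps, so again $Z'=0$. Only exits contribute.

On $\{\tau_j^+<\sigma'\}$, define
$$\Psi_j^+=\mathbb E\big[\Phi(H_{\tau_j^++1})\,1\{y_{\tau_j^++1}\text{ is right of }I_2\}\ \big|\ H_{\tau_j^+}\big],$$
and set $\Psi_j^+=0$ elsewhere. Define $\Psi_j^-$ in the same way, using $\tau_j^-$ and the left side.

Given $J=j$, apply Lemma 4(b) at each of the at most $L$ probe steps, with
$$g(x)=\Phi(H_{\tau_j^+},x)\,1\{x\text{ is right of }I_2\}.$$
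Given the history at the start of the probe, right exits thus contribute at most $L\Psi_j^+$ to the mean of $Z'$. Left exits contribute at most $L\Psi_j^-$. Hence
$$\mathbb E[Z';e_J<\sigma']\le\sum_jL\,\mathbb P(J=j)\,\mathbb E[\Psi_j^++\Psi_j^-].\tag{12}$$

Let $\mathcal B_j^+$ be the event that $\tau_j^+<\sigma'$ and $y_{\tau_j^++1}$ is right of $I_2$. Define $\mathcal B_j^-$ symmetrically. The martingale property gives $\mathbb E\Psi_j^\pm=\mathbb E[\Phi(H_n);\mathcal B_j^\pm]$.

On $\mathcal B_j^\pm$ we have $\sigma'=\tau_j^\pm+1\in(e_{j-1},e_j]$, so $\mathcal B_j^\pm\subseteq\mathcal A_j$. The two events are disjoint, because they put $y_{\sigma'}$ on opposite sides of $I_2$. Therefore $\mathbb E[\Psi_j^++\Psi_j^-]\le\phi_j$.

Adding (11) and (12) and using (4),
$$\mathbb EZ'\le\sum_j\big(\mathbb P(J\ge j)+L\,\mathbb P(J=j)\big)\phi_j\le(1+\eta)\Phi(H).\qquad∎$$

### C.4 Termination

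**Lemma 6.** *Suppose $y_1,\dots,y_n\in[-2\ell^2,2\ell^2]$ and no step of the continuation is informative. Split the sequence into consecutive blocks of length $\ell^2+1$, and suppose each block has range at least $\nu$. Then some $(s,c,h)\in\mathcal G$ gives $e_{\bar J}<\sigma$.*

*Proof.* Put $\kappa'=\kappa/10$. For $0\le k\le\bar k$, split the sequence into consecutive blocks of length $(\ell^2+1)(\bar J+1)^k$. Let $r_k$ be the least range among these blocks. We have $r_0\ge\nu$ and $r_{\bar k}\le4\ell^2$. By the choice of $\bar k$, some $k$ satisfies $r_{k+1}\le(1+\kappa')r_k$.

Take a block attaining $r_{k+1}$, and write its extreme values as $c^\circ\pm h^\circ$. Then $h^\circ\ge\nu/2$. Each of its $\bar J+1$ sub-blocks has range at least $2(1-\kappa')h^\circ$. Each therefore contains a value at least $c^\circ+(1-2\kappa')h^\circ$ and a value at most $c^\circ-(1-2\kappa')h^\circ$.

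The grid spacing is at most $\kappa'h^\circ$. So $\mathcal G$ allows values $c,h$ with
$$|c-c^\circ|\le\kappa'h^\circ,\qquad(1-4\kappa')h^\circ\le h\le(1-3\kappa')h^\circ.$$
Every sub-block then has a value at least $c+h$ and a value at most $c-h$. The whole block lies in $I_1$, since $(1+\kappa)(1-4\kappa')\ge1+\kappa'$.

Let $s$ be the first index of the block. By induction, $e_j$ is at most the first index of sub-block $j+1$. Also $\sigma$ is at least the last index of the block. Hence $e_{\bar J}<\sigma$. ∎

**Lemma 7.** *The probability that $M$ rounds are run with no unsafe step and fewer than $L$ informative steps is negligible.*

*Proof.* Given the past, consecutive positions differ by at least $\nu$ with probability at least $\nu$. Since $n=T^{o(1)}$, a union bound shows that the following event has probability at least $1/2$: all noise in the continuation is bounded by $\ell^2$, and every block in Lemma 6 has range at least $\nu$.

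Consider such a continuation. If it contains an unsafe or informative step, then either that step is played or a probe starts first. If it contains neither, Lemma 6 applies, and a probe starts with probability at least $1/|\mathcal G|$. The first step of a probe is informative.

So each round, given the past, contains an unsafe or informative step with probability at least $1/(2|\mathcal G|)$. As $M=4L|\mathcal G|$, a Chernoff bound gives probability at most $e^{-L/4}$ for the event in the statement. ∎

### C.5 Proof of Theorem 1

Extend $Z$ by setting it to $1$ if line 1 is unsafe. Set it to $0$ if line 1 is safe but $E_2$ fails or line 2 is used. At the end of line 1 we then have $Z\le\Phi(H)$, and $\mathbb E\Phi(H)=\delta_N(C^{\rm ref},\theta^*)$. By Lemma 5, the final value of $Z$ equals $1$ with probability at most
$$(1+\eta)^M\delta_N(C^{\rm ref},\theta^*)\le\delta_N(C^{\rm ref},\theta^*)+\mathrm{negl}(T).$$

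Exclude this event and the failure of $E_1$. Exclude also the negligible events of Lemma 2, of Lemma 7, and of Lemma 4(a) in each of the $M$ rounds. On what remains, identification is safe, ends by time $N$, and returns $\hat\theta$ within $\ell^{-4}$ of $\theta^*$. Proposition 6 gives (3). ∎

### C.6 Proof of Proposition 5

Run line 1 of Algorithm 3 with $C^{\rm init}$. For the next $L$ steps, play $C^{\rm init}(x_t)\pm1/\log T$, choosing the sign so that $|v_t|\ge1/\log T$. These steps are informative.

By (1), each step of both stages is safe if its position is in the interval stated there. This holds at time $0$. After a safe step it fails with probability at most $2T^{-4}$. Now use line 4, Lemma 2 and Proposition 6. None of these uses Assumption 3. ∎

## Appendix D: Proof of Corollary 3

(a) The upper bound is the definition of $\delta_T^*$. For the lower bound, apply (3) to a reference whose worst-case risk over $\Theta$ is at most $\delta_T^*(\Theta)+e^{-T}$.

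(b) Apply (3) at horizon $k^2$, with a reference that is nearly minimax for $k$ steps. For all large $k$ we have $N\le k$, and so
$$\delta_{k^2}^*(\Theta)\le\delta_k^*(\Theta)+1/k$$
uniformly in $\Theta$. Since $\delta_T^*$ is nondecreasing in $T$, iteration gives $\sup_T\delta_T^*(\Theta)\le\delta_k^*(\Theta)+2/k$.

Fix such a $k$ with $2/k\le\delta/2$. Pick $(A,B)\in\Theta$ and play $u_t=-B^{-1}Ax_t$. Then $|m_t|\le O(\operatorname{diam}\Theta)|x_t|$, and $|x_t|\le\max_{m\in D}|m|+|w_{t-1}|$ after a safe step. As $0$ is interior to $D$, the risk over $k$ steps is at most $\delta/2$ once $\operatorname{diam}\Theta$ is small enough. ∎

## Appendix E: Proof of Theorem 4

### E.1 Construction

Put $S_j=400^j$, $T_j=\lceil\exp(S_j^2)\rceil$, $g_j=T_j^{-3}$ and $\epsilon=10^{-3}$. For $j\ge1$ let
$$\Gamma_j=\{y:S_j\le|y|\le2S_j,\ \operatorname{dist}(y,g_j\mathbb Z)\le\epsilon g_j\}.$$
This set has measure $4\epsilon S_j$.

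With probability $1/T_j$, the noise has *level $j$* and is uniform on $\Gamma_j$. With the remaining probability it has level $0$ and is uniform on $[-c_0,c_0]$, where $c_0\in[1,2]$ makes the total variance $1$. The law is symmetric and has bounded density. It is subgaussian because $\mathbb Ee^{w^2/8}<\infty$.

Fix a large $j$, and write $T,S,g$ for $T_j,S_j,g_j$. Let $D=[-\Delta,\Delta]$ with $\Delta=S/100\le\log^2T$. Noise of level below $j$ is at most $\Delta/2$ in absolute value.

### E.2 Feasibility

Except with probability $T^{-3}$, no noise has level above $j$. Assume this.

Play $u_t=g/2$ until $y=x_{t+1}-x_t/2$ satisfies $|y|>S/2$. This happens exactly at the first noise of level $j$. Until then $|x_t|\le\Delta+2g$ and $|m_t|\le\Delta/2+2g$, so these steps are safe.

At that time $y=b^*g/2+w_t$. Modulo $g$, it has a unique representative in $[g/2-\epsilon g,\,g+\epsilon g]$, and this representative is within $\epsilon g$ of $b^*g/2$. We obtain $\hat b\in[1,2]$ with $|\hat b-b^*|\le2\epsilon$.

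From then on play $u_t=-x_t/(2\hat b)$. By induction, $|m_t|\le\epsilon|x_t|\le\epsilon(2S+\Delta)\le\Delta$. This proves (a).

### E.3 Linear Regret

Let $\mathcal D'$ be the noise law conditioned on level below $j$. Its density is a function of total variation $O(1/g_{j-1})=O(T)$. A shift of size at most $20g$ therefore changes $\mathcal D'$ by $O(T^{-2})$ in total variation distance.

Fix a controller, and let $\tau$ be the first time at which $|u_t|>10g$. Let $\mathbb P_b'$ be the law of the system with $b^*=b$ and noise $\mathcal D'$. We also use $b=0$ as an auxiliary system. For $b\in[1,2]$, the records stopped at $\min(\tau,T-1)$, including the seed, satisfy
$$d_{\rm TV}(\mathbb P_b',\mathbb P_0')=O(1/T).\tag{13}$$

Consider a record with $\tau\le T-2$. Let $\psi(b)$ be the probability that step $\tau$ or step $\tau+1$ is unsafe, when $b^*=b$ and $w_\tau$ has level $j$. We claim that
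$$\int_1^2\psi(b)\,db\ge1/10.\tag{14}$$

The values $b\in[1,2]$ for which step $\tau$ is safe form an interval $\mathcal I$. If its length is at most $0.9$, then (14) holds. Otherwise fix a next position $x\in[S+\Delta,2S-\Delta]$, and let $u$ be the controller's response to it.

If $u$ is safe for some $b\in[1,2]$, then $2|u|\ge x/2-\Delta\ge49\Delta$. So the values of $b$ for which it is safe form an interval of length at most $2\Delta/|u|<0.1$. Removing this interval from $\mathcal I$ leaves at most two intervals, of total length at least $0.8$.

For $b\in\mathcal I$, the noise value $x-x_\tau/2-bu_\tau$ lies in $[S,2S]$. Its membership in $\Gamma_j$ is periodic in $b$, with period $g/|u_\tau|<0.1$, and holds on a fraction $2\epsilon$ of each period. The remaining intervals contain whole periods of total length at least $0.6$. Integrating over $x$ gives
$$\int_1^2\psi(b)\,db\ge(S-2\Delta)\cdot\frac{0.6\cdot2\epsilon}{4\epsilon S}>\frac1{10},$$
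which proves (14).

With probability at least $1/3$, all $T$ noise values have level below $j$. Consider the runs that have such noise before $\tau$ and noise of level $j$ at $\tau$. By (13), the risk under $b$ is at least
$$\frac1{3T}\,\mathbb E_b'[\psi(b);\tau\le T-2]\ge\frac1{3T}\Big(\mathbb E_0'[\psi(b);\tau\le T-2]-O(1/T)\Big).$$
Average over $b\in[1,2]$ and use (14). A worst-case risk of $o(1/T)$ then forces $\mathbb P_0'(\tau\le T-2)=o(1)$.

Under $\mathbb P_0'$ we have $x_{t+1}=x_t/2+w_t$. The noise is centered, its variance tends to $1$, and its fourth moment is bounded. By Chebyshev's inequality, $T^{-1}\sum_{t<T}x_t^2\to4/3$ in probability. Using (13) again, for every $b\in[1,2]$ the true system has $\mathrm{Cost}\ge(4/3-o(1))T$ with probability at least $1/3-o(1)$.

The controller $u_t=-x_t/(2b)$ is safe and has expected cost at most $5T/4$. Since $4/3-5/4>1/20$, part (b) follows. ∎
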